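# How Short can a Convergence Proof for PORT Be? Counterexamples and a Corrected Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Partially asynchronous federated learning lets a server aggregate a buffer of client updates computed from outdated models. PORT, due to Su and Li, weights these updates by their staleness and direction, and comes with a convergence theorem for smooth non-convex objectives. That theorem is false as printed, so it cannot be proved at full strength. We give three one-dimensional counterexamples. In one of them, PORT converges to a non-stationary point with neither staleness nor noise.**

**We then give a short, self-contained proof of a corrected bound, for the recursion analyzed by Su and Li, under their analytic assumptions and any fixed arrival schedule with bounded staleness. The proof needs no condition on the learning rates and allows the weights to depend on the updates. The corrected bound makes three changes, each forced by one counterexample. It implies the printed inequality, constants included, when data sizes are equal, every buffer represents the global objective, and the $K$ weights are equal, with a fixed sum between $K$ and the sum of PORT's two hyperparameters.**

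## I. INTRODUCTION

In federated learning [2], a server trains a shared model from updates that clients compute on their own data. Waiting for every client is slow, so buffered mechanisms such as FedBuff [3] move on once $K$ updates have arrived. PORT [1] refines this design by bounding staleness and by discounting updates that are stale or that disagree with the server's previous step.

The main theoretical result on PORT, Theorem 1 of [1], bounds the average squared gradient norm by three terms, all of which vanish under a suitable learning rate. Its proof is a sketch modeled on the analysis of FedBuff. Unequal weights, however, can move the point to which training converges, and the printed bound has no term for this effect. A simpler proof must therefore start by repairing the statement.

We make three contributions.

*First,* we show that the printed theorem fails for three separate reasons. Its optimization term is divided by $K$, where the total aggregation weight belongs. It omits the bias caused by the weights. Its noise term presumes equal data sizes.

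*Second,* we prove a corrected theorem for any fixed schedule with bounded staleness, assuming smoothness and unbiased stochastic gradients with bounded second moments. The proof consists of a triangle inequality, the orthogonality of martingale differences, and one descent step.

*Finally,* we recover the printed inequality in the balanced case described in the abstract. For PORT's actual weights we bound the additional term explicitly, and show that the resulting error floor cannot be lowered using only the range of those weights.

Section II fixes the setting and reviews earlier proofs. Section III presents the counterexamples, and Section IV the corrected theorem. Section V examines its simplicity and tightness, and Section VI concludes.

## II. PRELIMINARIES AND RELATED WORK

**Buffered aggregation.** The objective $f$ is a convex combination of client objectives $f_k$ and is bounded below. The initial model $w_0$ is fixed, and $F=f(w_0)-\inf f$.

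In round $\tau$, the buffer holds updates from $K$ clients. Sums over $k$ range over this buffer, and $d_k$ is client $k$'s share of the buffer's data, so $\sum_k d_k=1$. Client $k$ starts from $x_1^k=w_{\tau^k}$ and takes $E$ steps $x_{j+1}^k=x_j^k-\eta_j g_j^k$, where $\eta_j>0$ and $g_j^k$ is a stochastic gradient of $f_k$ at $x_j^k$. The server sets

$$w_{\tau+1}=w_\tau-\sum_k p^k\Delta^k,\qquad \Delta^k=\sum_{j=1}^E\eta_j g_j^k. \tag{1}$$

We omit the round index where it is clear, and write

$$\phi=\sum_j\eta_j,\qquad \psi=\sum_j\eta_j^2,\qquad A_T=\frac1T\sum_{\tau=0}^{T-1}\mathbb E\|\nabla f(w_\tau)\|^2 .$$

Recursion (1) is the one analyzed in [1], starting from Eq. (7) there. The model-averaging rule in Eq. (4) of [1] agrees with it when the weights sum to one and no update is stale.

**PORT's weights.** Fix $\alpha>0$, $\beta\ge0$ and an integer staleness bound $\Omega\ge1$. Let

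$$c_k=\alpha\,\frac{\Omega}{\tau-\tau^k+\Omega}+\beta\,\frac{1+\cos(-\Delta^k,\;w_\tau-w_{\tau-1})}{2}.$$

The cosine compares the client's model change with the server's last change, and we set it to zero when it is undefined. PORT is specified with the *normalized* weights $p^k=c_kd_k/\sum_i c_id_i$, while its analysis uses the *raw* weights $p^k=c_kd_k$. We treat both.

**Assumptions.** Assumptions 1–5 are those of [1], with the gradient signs missing from three of them restored. They hold for all $k$ and $w$, and $g_k(w)$ denotes a stochastic gradient.

**Assumption 1** (Smoothness)**.** *$\nabla f_k$ is $L$-Lipschitz.*

**Assumption 2** (Unbiasedness)**.** *$\mathbb E\,g_k(w)=\nabla f_k(w)$.*

**Assumption 3** (Second moment)**.** *$\mathbb E\|g_k(w)\|^2\le G^2$.*

**Assumption 4** (Variance)**.** *$\mathbb E\|g_k(w)-\nabla f_k(w)\|^2\le\sigma_k^2$.*

**Assumption 5** (Dissimilarity)**.** *$\|\nabla f_k(w)-\nabla f(w)\|\le\delta_k$.*

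We also make the probability model explicit, since [1] leaves it open.

**Assumption 6** (Protocol)**.** *The buffers and starting rounds are fixed in advance, with $0\le\tau-\tau^k\le\Omega$. Every local step uses a fresh independent sample, and every update is aggregated once. The weights in round $\tau$ may be any measurable functions of the updates aggregated in rounds $0,\dots,\tau$.*

Let $\sigma_l^2=\sum_kd_k\sigma_k^2$, $\delta_g^2=\sum_kd_k\delta_k^2$, $\lambda=\sum_kd_k^2$ and $d_{\max}=\max_kd_k$. If buffers vary, each of these is maximized over rounds.

**The printed theorem.** With $\sigma^2=(\alpha+\beta)(\sigma_l^2+\delta_g^2)+G^2$, Theorem 1 of [1] asserts that

$$A_T\le\underbrace{\frac{2F}{K\phi T}}_{R_1}+\underbrace{6K(\alpha+\beta)^2\lambda L^2E\psi\,(K^2\Omega^2+1)\,\sigma^2}_{R_2}+\underbrace{\frac{L\psi(\alpha+\beta)\sigma_l^2}{K\phi}}_{R_3} \tag{2}$$

whenever $4(\alpha+\beta)KL\eta_j\le\alpha^2\lambda$ for all $j$. SEAFL [5] later stated a bound of the same form for a related mechanism.

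**Earlier proofs.** The closest analysis is that of Nguyen *et al.* [3], which treats equal weights and uniformly sampled buffers under a learning-rate restriction. Toghani and Uribe [4] remove its bounded-gradient assumption by means of a recursion for the local drift. Koloskova *et al.* [6] and Mishchenko *et al.* [7] use virtual iterates to obtain sharper delay dependence for asynchronous SGD. Bajpai *et al.* [8] analyze buffers weighted by fixed client scores, with respect to a reweighted objective.

**Ideas we borrow.** Our descent lemma is a variant of the biased-SGD lemma of Ajalloeian and Stich [9]. Their bias is a function of the current iterate, whereas ours may be correlated with the noise. Bounding drift by a gradient bound is standard [3], [10], [11]. The error floor caused by mismatched weights, and its control by a $\chi^2$ divergence, appear in Wang *et al.* [12]. Our second counterexample adapts the two-quadratic constructions of [12] and [13] to cosine weights.

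## III. COUNTEREXAMPLES AND MOTIVATING OBSERVATIONS

**Common setting.** Let $H(w)=w^2/2$ for $|w|\le1$, and $H(w)=|w|-1/2$ otherwise. In each example below, all clients report in every round with zero staleness, $f=\sum_kd_kf_k$, and $E=1$ with learning rate $\eta$. The examples therefore apply to normalized model averaging as well as to (1).

All six assumptions hold with $L=1$ and $G^2=2$. The learning-rate condition of (2) holds for small $\eta$, and $R_2=O(\eta^2)$ uniformly in $T$.

**Example 1: the factor $K$ in $R_1$.** Take equal data sizes, $f_k=H$, exact gradients and $w_0=1$. Then $F=1/2$ and $R_3=0$. The total weight is at most $M$, where $M=1$ for normalized weights and $M=\alpha+\beta$ for raw weights.

Fix $c>0$ and set $\eta=c/(MT)$. For $T>c$ we have $(1-c/T)^\tau\le w_\tau\le 1$, so

$$\liminf_{T\to\infty}A_T\ge\frac{1-e^{-2c}}{2c},\qquad \lim_{T\to\infty}(R_1+R_2+R_3)=\frac{M}{cK}.$$

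If $K>2M$, a large $c$ contradicts (2). With normalized weights, this happens for every $K\ge3$.

**Example 2: the missing bias.** Let $\beta>0$. Take two clients with equal data sizes, exact gradients, and

$$f_1(w)=H(w-\tfrac12),\qquad f_2(w)=H(w+\tfrac12),\qquad w_0=-\tfrac14 .$$

On $(-\frac12,\frac12)$ we have $f'(w)=w$. There, client 1 moves right and client 2 moves left.

The weights in round 0 are equal, so the server first moves right, to a point $w_1<0$ when $\eta$ is small. After any move to the right, $c_1=\alpha+\beta$ and $c_2=\alpha$. Hence

$$w_{\tau+1}-\bar w=(1-m\eta)(w_\tau-\bar w),\qquad \bar w=\frac{\beta}{4\alpha+2\beta}\in(0,\tfrac12),$$

where $m=1$ for normalized weights and $m=\alpha+\beta/2$ for raw weights. If $m\eta<1$, induction shows that every move is to the right and that $w_\tau$ increases to $\bar w$.

Thus $A_T\to\bar w^2>0$, while the right side of (2) tends to $R_2=O(\eta^2)$. No change of constants can repair (2). The same limit holds for $\eta=1/\sqrt{TKE}$, so Corollary 1 of [1] fails too.

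**Example 3: the factor $1/K$ in $R_3$.** Take $\alpha=1$ and $\beta=0$, so that both conventions give $p^k=d_k$. Let $f_k=H$ and $w_0=0$, so $R_1=0$. Client 1 has gradient noise $\xi_\tau=\pm1$ with equal probabilities, and the other clients are exact.

For $\eta<1$, the iterates $w_{\tau+1}=(1-\eta)w_\tau-\eta d_1\xi_\tau$ stay in $[-1,1]$. Therefore

$$A_T\to\frac{\eta d_1^2}{2-\eta},\qquad R_2+R_3=\frac{\eta d_1}{K}+O(\eta^2).$$

This contradicts (2) for small $\eta$ whenever $d_1>2/K$.

A correct bound must therefore account for the total weight, the bias of aggregation, and the imbalance of the data.

## IV. THE CORRECTED BOUND: STATEMENT AND ANALYSIS

Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ for a random vector $X$. The triangle inequality for this norm requires no independence, which keeps the argument short.

### A. Convergence Analysis

**Lemma 1** (One inexact step)**.** *Let $f$ be $L$-smooth, and let $w,n,r$ be square-integrable random vectors. Put $g=\nabla f(w)$ and $w'=w-h(g+n+r)$, where $h>0$ and $\rho=Lh\le1$. If $\mathbb E\langle g,n\rangle=0$ and $\|r\|_2\le B$, then*

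$$\frac2h\,\mathbb E[f(w')-f(w)]\le-\|g\|_2^2+(B+\rho\|n\|_2)^2+\rho\|n\|_2^2 .$$

*Proof.* With $u=n+r$, smoothness gives

$$\frac2h[f(w')-f(w)]\le-2\langle g,g+u\rangle+\rho\|g+u\|^2=-(2-\rho)\|g\|^2-2(1-\rho)\langle g,u\rangle+\rho\|u\|^2 .$$

We have $-2\mathbb E\langle g,u\rangle=-2\mathbb E\langle g,r\rangle\le\|g\|_2^2+B^2$ and $\|u\|_2\le B+\|n\|_2$. The expectation of the right side is thus at most $-\|g\|_2^2+B^2+2\rho B\|n\|_2+\rho\|n\|_2^2$. □

Fix a number $m>0$, which plays the role of the total weight. Define the *aggregation error*

$$e_\tau=\frac1\phi\sum_k\Big(\frac{p^k}{m}-d_k\Big)\Delta^k+\Big(\sum_kd_k\nabla f_k(w_\tau)-\nabla f(w_\tau)\Big),\qquad \varepsilon=\max_{\tau<T}\|e_\tau\|_2 . \tag{3}$$

Its first part is due to reweighting, and its second to an unrepresentative buffer. In particular, $\varepsilon=0$ if $p^k=md_k$ and $\sum_kd_kf_k=f$ in every round. Section IV-B bounds $\varepsilon$ for PORT.

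**Theorem 1** (Corrected convergence bound)**.** *Suppose Assumptions 1–4 and 6 hold, and that $0\le p^k\le b\,d_k$ for a constant $b$. For every $m>0$, every $T\ge1$ and all positive learning rates, recursion (1) satisfies*

$$A_T\le\frac{2F}{m\phi T}+\big(\varepsilon+L\phi G\,(b\Omega+m+1)\big)^2+\frac{Lm\psi}{\phi}\,d_{\max}\sigma_l^2 . \tag{4}$$

*Proof.* Put $h=m\phi$, $\rho=Lh$ and $D=L\phi G(b\Omega+1)$. The middle term of (4) is then $(\varepsilon+D+\rho G)^2$. Jensen's inequality gives $\|\nabla f\|\le G$, so (4) is immediate if $\rho>1$.

Assume $\rho\le1$, fix a round $\tau$, and write $\Delta^k/\phi=\nabla f_k(w_\tau)+r^k+n^k$, where

$$r^k=\frac1\phi\sum_j\eta_j\big(\nabla f_k(x_j^k)-\nabla f_k(w_\tau)\big),\qquad n^k=\frac1\phi\sum_j\eta_j\big(g_j^k-\nabla f_k(x_j^k)\big).$$

*First,* we bound the drift. Each stochastic gradient has $\|g_j^k\|_2\le G$. In this norm, a client therefore moves at most $\phi G$ during its run, and the server moves at most $b\phi G$ per round. The points $x_j^k$ and $w_\tau$ are separated by at most one local run and $\Omega$ server rounds. Smoothness gives $\|r^k\|_2\le D$.

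*Second,* we bound the noise $n=\sum_kd_kn^k$. Condition on the samples of all updates aggregated before round $\tau$. This fixes $w_0,\dots,w_\tau$ and reveals no sample of the current buffer. The vectors $g_j^k-\nabla f_k(x_j^k)$, ordered by $k$ and then by $j$, are then martingale differences with second moments at most $\min\{\sigma_k^2,G^2\}$. Centering, the triangle inequality and orthogonality give, respectively,

$$\mathbb E\langle\nabla f(w_\tau),n\rangle=0,\qquad \|n\|_2\le G,\qquad \|n\|_2^2\le\frac{\psi}{\phi^2}\sum_kd_k^2\sigma_k^2\le\frac{\psi}{\phi^2}\,d_{\max}\sigma_l^2 .$$

*Finally,* (1) and (3) give $w_{\tau+1}=w_\tau-h(\nabla f(w_\tau)+n+r)$ with $r=e_\tau+\sum_kd_kr^k$. Lemma 1 applies with $B=\varepsilon+D$, and yields

$$\mathbb E\|\nabla f(w_\tau)\|^2\le\frac2h\,\mathbb E[f(w_\tau)-f(w_{\tau+1})]+(\varepsilon+D+\rho G)^2+\frac{\rho\psi}{\phi^2}\,d_{\max}\sigma_l^2 .$$

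Averaging over $\tau$ proves (4). □

We can now compare (4) with the printed bound term by term.

**Corollary 1** (The printed form)**.** *In the setting of Theorem 1, suppose that $\max\{1,m,b\}\le\alpha+\beta$. Then*

$$A_T\le\frac Km\,R_1+R_2+Kd_{\max}R_3+6\varepsilon^2 . \tag{5}$$

*In particular, (2) holds exactly as printed, for all learning rates, if $K\le m\le\alpha+\beta$ and every round has $d_k=1/K$, $p^k=m/K$ and $\sum_kd_kf_k=f$.*

*Proof.* The first and third terms compare directly. For the middle term, put $X=(\alpha+\beta)L\phi G$. By Cauchy–Schwarz, that term is at most

$$(\varepsilon+X\Omega+2X)^2\le6\varepsilon^2+6X^2(\Omega^2+1)\le6\varepsilon^2+R_2 .$$

The last step uses $\phi^2\le E\psi$, $G^2\le\sigma^2$ and $K\lambda\ge1$. In the special case, we take $b=m$, and have $\varepsilon=0$ and $Kd_{\max}=1$. □

The three changes in (5), namely $K/m$, $6\varepsilon^2$ and $Kd_{\max}$, answer Examples 1, 2 and 3, respectively.

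### B. The Aggregation Error of PORT

Define

$$\theta=\frac{\alpha+2\beta}{3\alpha+2\beta},\qquad \kappa=\frac{\theta^2}{1-\theta^2},\qquad \zeta=\max_\tau\,\sup_w\Big\|\sum_kd_k\nabla f_k(w)-\nabla f(w)\Big\| .$$

Assumption 5 gives $\zeta\le\delta_g$, and $\zeta=0$ when every buffer represents $f$.

**Proposition 1.** *Under Assumptions 1–6, Theorem 1 applies to PORT's weights with the following values.*

*(a) For raw weights, $m=(3\alpha+2\beta)/4$, $b=\alpha+\beta$, and $\varepsilon\le\zeta+\theta G$.*

*(b) For normalized weights, $m=1$, $b=2(\alpha+\beta)/\alpha$, and*

$$\varepsilon\le\zeta+\sqrt\kappa\,\Big(\sqrt{\delta_g^2+\psi\sigma_l^2/\phi^2}+L\phi G(b\Omega+1)\Big).$$

*Proof.* The staleness factor in $c_k$ lies in $[\frac12,1]$, and the cosine factor lies in $[0,1]$. So $c_k\in[c_-,c_+]$, with $c_-=\alpha/2$ and $c_+=\alpha+\beta$, which gives both values of $b$. Note that $\theta=(c_+-c_-)/(c_++c_-)$. The second part of (3) has norm at most $\zeta$, so it remains to bound the first.

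(a) Since $m$ is the midpoint of $[c_-,c_+]$, we have $|p^k/m-d_k|\le\theta d_k$. Now use $\|\Delta^k\|_2\le\phi G$.

(b) Let $\bar c=\sum_kd_kc_k$. Averaging $(c_+-c_k)(c_k-c_-)\ge0$ gives the Bhatia–Davis bound [14], $\sum_kd_k(c_k-\bar c)^2\le(c_+-\bar c)(\bar c-c_-)$. Maximizing a quadratic in $1/\bar c$, we obtain

$$\sum_kd_k\Big(\frac{c_k}{\bar c}-1\Big)^2\le\Big(\frac{c_+}{\bar c}-1\Big)\Big(1-\frac{c_-}{\bar c}\Big)\le\frac{(c_+-c_-)^2}{4c_-c_+}=\kappa .$$

As $\sum_k(p^k-d_k)=0$, the first part of (3) equals $\sum_k(p^k-d_k)Y^k$, where

$$Y^k=\big(\nabla f_k(w_\tau)-\nabla f(w_\tau)+n^k\big)+r^k .$$

By Cauchy–Schwarz, its $\|\cdot\|_2$ norm is at most $\sqrt\kappa\,(\sum_kd_k\|Y^k\|_2^2)^{1/2}$. Since $n^k$ is conditionally centered, the bracket in $Y^k$ has second moment at most $\delta_k^2+\psi\sigma_k^2/\phi^2$. The bound $\|r^k\|_2\le D$ and the triangle inequality finish the proof. □

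The values $\alpha=3$ and $\beta=1$ preferred in [1] give $\theta=5/11$ and $\kappa=25/96$. They satisfy the hypothesis of (5) under both conventions.

### C. When the Advertised Rate Survives

**Balanced aggregation.** Suppose $p^k=d_k=1/K$ and $\zeta=0$. Taking $m=b=1$ and $\eta_j=\sqrt{K/(ET)}$ in (4) gives

$$A_T\le\frac{2F+L\sigma_l^2}{\sqrt{KET}}+\frac{L^2G^2(\Omega+2)^2KE}{T}.$$

This has the leading order $1/\sqrt{KET}$ sought in [1], and the effect of staleness decays as $1/T$.

**Staleness discounts alone.** The proof of Theorem 1 uses only that $(d_k)$ is a deterministic probability vector in each round. If $\beta=0$, the normalized weights form such a vector and may take its place, including in $d_{\max}$ and $\sigma_l^2$. When all $f_k$ equal $f$, bound (4) then holds with $m=b=1$ and $\varepsilon=0$.

**Sampled buffers.** The proof also covers the sampling model used for FedBuff. Let the schedule be random and independent of the local samples, with staleness at most $\Omega$. Take $d_k=1/K$ and $p^k=m/K$, and let $\sigma_l^2$ bound $\sum_kd_k\sigma_k^2$ for every possible buffer. Assume that $\mathbb E[e_\tau\mid w_\tau]=0$ and $\|e_\tau\|_2^2\le V$.

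The first two steps of the proof hold after conditioning on the schedule, and show that $n$ is orthogonal to $e_\tau$. Also $\|e_\tau\|_2\le G$, because $e_\tau$ is a conditionally centered version of a vector of norm at most $G$. Applying Lemma 1 with noise $n+e_\tau$ and $B=D$ gives

$$A_T\le\frac{2F}{m\phi T}+L^2\phi^2G^2(m\Omega+2m+1)^2+\frac{Lm\psi\sigma_l^2}{K\phi}+Lm\phi V ,$$

the case $\rho>1$ again being immediate. This bound has no error floor.

## V. SIMPLICITY AND TIGHTNESS

**What the proof avoids.** The sketch in [1] estimates three quantities separately: the stochastic gradients, a weighted gradient divergence, and the squared aggregate. It then restricts the learning rate to cancel a leftover term. Here, staleness, local drift and reweighting form a single perturbation $r$, bounded by the triangle inequality. There is no drift recursion as in [4], no virtual sequence as in [6], [7], and no learning-rate restriction as in [1], [3]. Theorem 1 does not use Assumption 5.

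The one delicate point is that later local gradients depend on earlier local noise, so $r$ and $n$ need not be orthogonal. Lemma 1 pays for this by adding $\rho G$ to the drift. The same addition makes the theorem trivial for large learning rates. These savings rely on Assumption 3, which is part of the setting of [1] but which [4] avoids.

**The first and third terms.** With normalized weights, Examples 1 and 3 have $m=1$ and $\varepsilon=0$. In Example 1, the ratio of $A_T$ to the first term of (4) tends to $(1-e^{-2c})/2$. In Example 3, its ratio to the third term tends to $1/(2-\eta)$. Neither constant can be reduced by more than a factor of two.

**The error floor.** Take two clients with exact gradients, $E=1$, and

$$f_1=H,\qquad f_2=-H,\qquad d_1=\frac{1+\theta}2,\qquad d_2=\frac{1-\theta}2,\qquad w_0=1 .$$

Then $f=d_1f_1+d_2f_2=\theta H$, $G=1$, $\zeta=0$ and $\delta_g^2=1-\theta^2$. Assign $c_1=c_-$ and $c_2=c_+$. Since $c_-d_1=c_+d_2$, the two updates cancel and the server never moves. Hence

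$$A_T=\theta^2G^2=\kappa\,\delta_g^2 .$$

These are exactly the limits of our bounds for raw and normalized weights as $\eta\to0$ and $\eta T\to\infty$. The weights here were chosen from the permitted range rather than generated by PORT's formula. Thus no argument that uses only this range can give a uniformly smaller floor. Example 2 shows that PORT's own formula also produces a positive one.

## VI. CONCLUDING REMARKS

The printed convergence theorem for PORT does not hold, but a corrected version follows from a short analysis of one perturbed gradient step. It contains the printed inequality in the balanced case of Corollary 1 and quantifies the bias of PORT's weights otherwise.

Like the analysis in [1], our upper bounds concern recursion (1) with $E$ steps per update. They do not cover averaging of stale models, local runs cut short by urgent notifications, or arrival times that depend on the sampled data.
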